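# How Much Rank Can LayerNorm Preserve in Masked Self-Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ajorlou, Wang, Jegelka and Jadbabaie showed that causal self-attention with LayerNorm can have equilibria of every rank, and that a positive-measure set of inputs can avoid collapse to rank one. They left open whether high-rank equilibria can be stable and whether they exist for undirected masks. We answer both questions affirmatively. One choice of weights, shared by all layers, gives exponentially stable equilibria of every rank for the complete, causal and sliding-window masks. For an arbitrary mask, we determine the largest possible rank of an attracting periodic orbit: it is the smaller of the embedding dimension and the number of tokens that one directed walk can visit. We then consider $N$ independent uniform tokens. Sliding-window attention can sustain full rank forever with probability $1-e^{-cN}$. For the causal mask, the supremum of the probability of sustaining rank two is exactly $1-2^{1-N}$. The upper bound is a case of a general obstruction: on the complete and causal masks, for any value matrices, the sustained rank is stochastically dominated by $1+\mathrm{Bin}(N-1,1/2)$.

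## 1 Introduction

Self-attention replaces each token by an average of the tokens it sees. Repeated averaging drives the token matrix toward rank one, a phenomenon called *rank collapse* [3]. Wu et al. [11] proved that masking alone does not stop this process when some token reaches all others, but that LayerNorm can. Their Theorem 3 gives weights for the causal mask with at least $2^k$ equilibria of each rank $k$, and a positive-measure set of inputs that does not converge to rank one.

This result has three limitations. First, the equilibria are not shown to be stable: the convergence analysis follows two tokens and certifies only rank two. Second, the construction depends on causality, and [11] asks whether similar equilibria exist for undirected masks. Third, the size of the non-collapsing set is not estimated. We therefore study two questions:

> *For a given mask, which ranks can an attractor of self-attention with LayerNorm have?*

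> *What fraction of inputs can keep a given rank at all depths?*

We work in the model of [11], without skip connections or MLPs.

**Our contributions are the following:**

- We construct one layer with at least $2^k$ equilibria of each rank $k\le d$, two of them exponentially stable, on every mask that contains a path with $k$ nodes (Theorem 1).
- For every mask, sequence length and dimension, we determine exactly which ranks attracting periodic orbits can have (Theorem 2).
- We improve "positive measure" to probability exponentially close to one. This holds at full rank for sliding windows and at rank two for the causal mask (Theorem 3).
- We prove a binomial upper bound on the probability of sustaining rank $k$ (Theorem 4). It shows that our bound for the causal mask is optimal.

## 2 Related work

**Collapse of self-attention.** Dong et al. [3] proved rank collapse for pure attention. Geshkovski et al. [5] and Karagodin et al. [6] proved convergence to one cluster for continuous-time models on the sphere with identity values, under full and causal attention respectively. Altafini [1] analyzes a discrete residual model with symmetric values and finds stable consensus and bipartite equilibria, both of rank one.

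**Avoiding collapse.** Besides [11], the closest work is by Yi [12], who constructs stable non-collinear equilibria for the causal attention flow and its residual discretization. These equilibria span a plane. Gao et al. [4] obtain attracting families of rank-two equilibria by adding recurrent memory. Súkeník et al. [7] show that, with skip connections, value matrices tailored to a given input can preserve its token directions. These models differ from ours in having a residual path. Our results concern attractors of arbitrary rank on arbitrary masks, together with converses.

**Ideas we borrow.** From [11] we take the factorization (2) below and the idea of using a triangular value matrix to cancel the pull of preceding tokens. Theorem 3(b) adapts Yi's mechanism, in which diagonal scores trap a token away from the leading eigenvector. We also use pole placement [10], Wendel's theorem [9], and the principle that time-varying feedback helps in decentralized control [2].

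## 3 Problem Setup

**Notation.** Throughout, $N,d\ge2$. Vectors are rows, and $e_1,\dots,e_d$ is the standard basis. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma_k$ for the $k$-th largest singular value. The rows $x_i$ of $X\in\mathbb R^{N\times d}$ are the tokens, and $\mathrm{Conv}(X)$ is their convex hull.

A mask is a directed graph $\mathcal G$ on $[N]$. An edge $(j,i)$ means that $i$ attends to $j$, and $\mathcal N_i$ is the set of such $j$. We say that $j$ *reaches* $i$ if there is a directed walk from $j$ to $i$.

**Definition 1 (Path and walk numbers).** The number $\ell(\mathcal G)$ is the largest number of nodes on a directed path without repeated nodes. The number $h(\mathcal G)$ is the largest number of distinct nodes on a directed walk.

The complete, causal and sliding-window masks have $\ell=h=N$. Every strongly connected mask has $h=N$.

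### 3.1 Self-attention dynamics

Queries and keys enter only through $B=W_QW_K^\top/\sqrt{d_{QK}}$, which can be any $d\times d$ matrix. Writing $W$ for the value matrix, the update is

$$A^{(t)}_{ij}=\frac{\exp(x_i^{(t)}B^{(t)}x_j^{(t)\top})}{\sum_{l\in\mathcal N_i}\exp(x_i^{(t)}B^{(t)}x_l^{(t)\top})}\,\mathbf 1_{j\in\mathcal N_i},\qquad X^{(t+1)}=\mathrm{LN}\big(A^{(t)}X^{(t)}W^{(t)}\big).\tag{1}$$

Here LN scales each nonzero row to unit length and leaves a zero row unchanged. Inputs lie in $(\mathbb S^{d-1})^N$. Since LN multiplies on the left by a positive diagonal matrix $D^{(t)}$,

$$X^{(t)}=P_tX^{(0)}G_t,\qquad P_t=D^{(t-1)}A^{(t-1)}\cdots D^{(0)}A^{(0)},\qquad G_t=W^{(0)}\cdots W^{(t-1)}.\tag{2}$$

The matrix $P_t$ is nonnegative, and $(P_t)_{ij}=0$ unless $j$ reaches $i$. The matrix $G_t$ does not depend on the input.

### 3.2 Long-term behavior

**Definition 2 (Cycles).** A *cycle* is a periodic trajectory in $(\mathbb S^{d-1})^N$, and an *equilibrium* is a constant one. A cycle $X_*^{(t)}$ is *attracting* if $X^{(t)}-X_*^{(t)}\to0$ for all inputs near $X_*^{(0)}$. If the cycle and the weights have period $p$, the cycle is *stable* if the Jacobian of the $p$-layer map at $X_*^{(0)}$ has spectral radius less than one.

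Stable cycles attract at an exponential rate. Rank cannot increase under (1), so it is constant along a cycle.

**Definition 3 (Sustained rank).** An input *sustains rank $k$* if $\liminf_{t\to\infty}\sigma_k(X^{(t)})>0$.

All probabilities refer to independent uniform input tokens, with the weights fixed in advance.

## 4 Main Results: Stable Ranks and Their Basins

We use two assumptions from [11].

- **A1.** Every node of $\mathcal G$ has a self-loop.
- **A2.** $\sup_t\|B^{(t)}\|<\infty$.

Positive rescaling of $W^{(t)}$ does not affect (1), so our constructions can also meet the bound on products of value matrices assumed in [11].

### 4.1 Stable equilibria of every rank

#### 4.1.1 Illustrative example

Take $N=d=2$, the complete mask, $0<\theta<1$, and

$$B=\begin{bmatrix}K&1\\K&K\end{bmatrix},\qquad W=\begin{bmatrix}1&0\\-1&\theta\end{bmatrix}.$$

For large $K$, a token at $e_1$ almost ignores a token at $e_2$, while the latter attends equally to both. Since $e_1W=e_1$ and $(e_1+e_2)W=\theta e_2$, this pair is almost fixed. In the coordinates $x_1=\mathrm{LN}(1,y/K^3)$ and $x_2=\mathrm{LN}(z/K,1)$, the layer converges as $K\to\infty$ to

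$$y\mapsto\theta y,\qquad z\mapsto-z^2/(2\theta).$$

With attention frozen, $z$ would be amplified by $1/\theta$. The response of the softmax cancels this amplification. In higher dimensions, the entries of $B$ above the diagonal act as feedback gains in the same way.

#### 4.1.2 The general statement

**Theorem 1.** *For all $N,d$ there is a pair $(B,W)$, used in every layer, with the following property. For every mask on $[N]$ satisfying A1 and every $1\le k\le\min\{d,\ell(\mathcal G)\}$, the dynamics (1) has at least $2^k$ equilibria of rank $k$, and at least two of them are stable.*

Appendix A contains the proof. For the causal mask, Theorem 1 implies both parts of [11, Theorem 3]. In addition, each rank is now the limiting rank of an open set of inputs.

**Robustness.** If $\ell(\mathcal G)=N$, the stable full-rank equilibrium persists under small changes of $(B,W)$, by the implicit function theorem. It therefore exists for an open set of weights.

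### 4.2 The exact role of the mask

**Theorem 2.** *Let $\mathcal G$ satisfy A1.*

*(a) For any sequence of weights, every attracting cycle has rank at most $\min\{d,h(\mathcal G)\}$.*

*(b) For every $1\le k\le\min\{d,h(\mathcal G)\}$, there are periodic weights with a stable cycle of rank $k$. If $k=N$, the cycle can be taken to be an equilibrium with orthonormal tokens.*

Appendix B contains the proof.

**Directed vs. undirected masks.** When $N\le d$, every connected undirected mask admits a stable orthonormal equilibrium. This answers the question in [11]. It also shows that the anisotropy of the equilibria found there is not forced by the dynamics.

**Shallow vs. deep masks.** If every token attends only to itself and to the first token, no attracting cycle has rank above two. Whenever tokens cannot attend to later tokens, $h=\ell$, so the shared weights of Theorem 1 already attain the optimum.

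### 4.3 Most inputs can avoid collapse

**Theorem 3.** *Let $\mathcal G$ satisfy A1 and contain all the edges $(i-1,i)$.*

*(a) Suppose $|i-j|\le w$ on every edge. There are a pair $(B,W)$, used in every layer, and a constant $c>0$, all depending only on $d$ and $w$, such that for $N\ge d+2w$,*

$$\mathbb P\big(\sigma_d(X^{(t)})^2\ge cN\ \text{ for all }t\ge0\big)\ge1-e^{-cN}.$$

*(b) Suppose $j\le i$ on every edge $(j,i)$. For every $\delta>0$ there are weights, constant after the first layer, for which the input sustains rank two with probability at least $1-2^{1-N}-\delta$.*

Appendix C contains the proof. The order $N$ in (a) is optimal, since $\sigma_d(X)^2\le N/d$ for unit tokens.

### 4.4 A binomial limit on sustained rank

Call a mask *transitive* if $(j,i)$ is an edge whenever $j$ reaches $i$. The complete and causal masks are transitive.

**Theorem 4.** *Assume A1, A2 and $h(\mathcal G)=N$. Assume also that $\mathcal G$ is transitive, or that the $W^{(t)}$ are invertible with bounded condition numbers. Then for $2\le k\le\min\{N,d\}$,*

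$$\mathbb P\big(X^{(0)}\text{ sustains rank }k\big)\le2^{1-N}\sum_{j=k-1}^{N-1}\binom{N-1}{j}.$$

Appendix D contains the proof. Combining the case $k=2$ with Theorem 3(b) gives an exact value.

**Corollary 1.** *For the causal mask, the supremum of the probability of sustaining rank two, over all weight sequences satisfying A2, equals $1-2^{1-N}$.*

### 4.5 Discussion

**Short vs. long sequences.** Suppose $N\le d$. Theorem 4 bounds the probability of sustaining full rank by $2^{1-N}$, so the small basins seen in the simulations of [11] are unavoidable. For fixed $\eta>0$, even rank $(1/2+\eta)N$ is exponentially unlikely. In contrast, when $d$ is fixed and $N$ grows, sliding windows can sustain full rank with exponentially small failure probability.

**Limitations.** Our weights are designed rather than trained, and they use large scores. The constant $c$ in Theorem 3 may be very small. Theorem 4 concerns the limit inferior of $\sigma_k$ and does not assert that $\sigma_k$ converges.

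## 5 Conclusion

With LayerNorm, the possible ranks of attracting cycles are determined by the walks in the mask. On the standard masks, the fraction of inputs that sustain a given rank is limited by a binomial tail. We do not know whether this tail is attained for $k\ge3$, or whether shared weights can always attain the rank in Theorem 2 when $h(\mathcal G)>\ell(\mathcal G)$.

## A Proof of Theorem 1

### A.1 The weights

Let $V_i=\mathrm{span}(e_1,\dots,e_i)$, with $V_0=\{0\}$, and let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$. Define the shift $S$ by $e_iS=e_{i-1}$, where $e_0=0$. Set

$$\theta=\frac1{64d^2},\qquad\lambda_i=\theta^{i-1},\qquad W=(I+S)^{-1}\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad B=K(I+S)+F.$$

Here $F$ is strictly upper triangular and is chosen before the large parameter $K$. Each $V_i$ is invariant under $W$, and $(e_i+e_{i-1})W=\lambda_ie_i$.

For $2\le i\le d$, let $f_i\in V_{i-1}$ have coordinates $F_{l,i-1}-F_{l,i}$ for $l<i$. Any choice of $f_2,\dots,f_d$ can be realized, by solving for the columns of $F$ in order.

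Tokens off the chosen path will be placed in the cap $\mathcal P=\{x\in\mathbb S^{d-1}:|x+e_1|\le\theta\}$. Let $\Delta=\max_i|\mathcal N_i|$. Note that the layer commutes with $X\mapsto-X$. A superscript $+$ denotes the value after one layer.

### A.2 Auxiliary results

**Lemma 1.** *If $K$ is large in terms of $d,F,\Delta$, a token in $\mathcal P$ stays in $\mathcal P$, wherever the other tokens are.*

*Proof.* By symmetry, we may consider a token $x$ with $|x-e_1|\le\theta$. Then $|x(I+S)-e_1|\le2\theta$. If $|y|\le1$ and $|y-e_1|^2\ge12\theta$, the first coordinate of $y$ is at most $1-6\theta$. Hence

$$x(I+S)(y-x)^\top\le(1-6\theta)-(1-\theta)+4\theta=-\theta.$$

All such tokens together receive attention at most $\Delta e^{-K\theta+2\|F\|}$. For large $K$, the attention average is therefore within $4\sqrt\theta=1/(2d)$ of $e_1$.

The matrix $(I+S)^{-1}$ fixes $e_1$ and has norm at most $d$. So after multiplication by $W$, the first coordinate is at least $1/2$, and the remaining coordinates have norm at most $\theta/2$. The angle to $e_1$ is at most $\theta$. ∎

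Choose a path with $k\le d$ nodes and relabel it $1\to\cdots\to k$. We use the coordinates

$$x_i=\mathrm{LN}\big(e_i+z_i/K+y_i/K^3\big),\quad z_i\in V_{i-1},\ y_i\in V_i^\perp\quad(i\le k),$$

$$x_j=-\mathrm{LN}\big(e_1+y_j/K^3\big),\quad y_j\in V_1^\perp\quad(j>k).$$

Thus $z_1=0$. Put $y_0=0$ and

$$q(z,z')=-\tfrac12|z-z'|^2-zS(z-z')^\top,\qquad\alpha_i=\langle f_i,z_i\rangle+q(z_i,z_{i-1}).$$

**Lemma 2.** *As $K\to\infty$, the layer converges in these coordinates, in $C^1$ on compact sets, to the map $\Phi$ given by*

$$z_i^+=\lambda_i^{-1}(z_i+z_{i-1}+\alpha_ie_{i-1})W\qquad(2\le i\le k),\tag{3}$$

$$y_i^+=\lambda_i^{-1}(y_i+y_{i-1})W\Pi_i\qquad(1\le i\le k),\tag{4}$$

$$y_j^+=\operatorname{mean}\{y_l:l\in\mathcal N_j,\ l>k\}\,W\Pi_1\qquad(j>k).\tag{5}$$

*If we assume only that the off-path neighbors of the path tokens lie in $\mathcal P$, the path update still converges to (3)–(4). On a given compact set of path coordinates, the error is bounded by a quantity that tends to zero and depends only on $K,d,F,\Delta$.*

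*Proof.* The quantity $e_i(I+S)x^\top$ equals $1$ when $x$ is $e_i$ or $e_{i-1}$ (only $e_1$ if $i=1$). It vanishes at the other basis vectors and is at most $2\theta$ on $\mathcal P$. Likewise, $-e_1(I+S)x^\top$ equals $1$ at $-e_1$ and is nonpositive at every basis vector.

Truncate the attention so that a path token sees only itself and its predecessor, and an off-path token sees only off-path tokens. By these score gaps, truncation changes the update in our coordinates by $O(\Delta e^{-K/2})$ in $C^1$. This bound absorbs the powers of $K$ that come from rescaling and differentiation. It remains to expand the truncated update.

For $2\le i\le k$, the ratio of the two remaining attention weights is $e^{r_i}$, where $r_i=x_iB(x_{i-1}-x_i)^\top$. Put $\zeta=z_i/K$, $\zeta'=z_{i-1}/K$ and $s=\langle\zeta,e_{i-1}\rangle$. Up to an error $O(K^{-3})$ from the $y$ variables,

$$x_i(I+S)(x_{i-1}-x_i)^\top=\frac{1+s+\zeta(I+S)\zeta'^\top}{\sqrt{(1+|\zeta|^2)(1+|\zeta'|^2)}}-\frac{1+s+\zeta(I+S)\zeta^\top}{1+|\zeta|^2}.$$

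The right side is $q(\zeta,\zeta')+O(K^{-3})$. Since $e_iF\perp V_i$, we also have $x_iF(x_{i-1}-x_i)^\top=\langle f_i,\zeta\rangle+O(K^{-2})$. Therefore $r_i=\alpha_i/K+O(K^{-2})$.

The new token is a positive multiple of

$$\big[e_i+z_i/K+y_i/K^3+b\,(e_{i-1}+z_{i-1}/K+y_{i-1}/K^3)\big]W,\qquad b=1+\alpha_i/K+O(K^{-2}).$$

This vector has three components:

- along $e_i$, it is $\lambda_i+O(K^{-3})$;
- in $V_{i-1}$, it is $K^{-1}(z_i+z_{i-1}+\alpha_ie_{i-1})W+O(K^{-2})$;
- in $V_i^\perp$, it is exactly $K^{-3}(y_i+by_{i-1})W\Pi_i$.

This gives (3) and (4), the case $i=1$ being immediate. Scores among off-path tokens differ by $O(K^{-2})$, which gives (5). The resulting coordinate expressions extend smoothly in $(z,y,1/K)$ to $1/K=0$, so the convergence holds in $C^1$. ∎

**Lemma 3.** *One can choose $F$, depending only on $d$, so that for every $k\le d$ the Jacobian $D\Phi(0)$ has spectral radius less than one, and $\Phi$ has $2^{k-1}$ fixed points with $y=0$ at which $I-D\Phi$ is invertible. One of these is the origin.*

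*Proof.* The system (4)–(5) is linear, block triangular and independent of $z$. The map $y\mapsto yW\Pi_i$ on $V_i^\perp$ has eigenvalues $\lambda_{i+1},\dots,\lambda_d$, and the averaging in (5) is stochastic. So this system has spectral radius at most $\theta$.

The system (3) is triangular in $i$. Its $i$-th diagonal block at the origin is

$$J_i=(I+f_i^\top e_{i-1})M_i,\qquad M_i=\lambda_i^{-1}W|_{V_{i-1}}.$$

We use the pole placement theorem [10]: if $v,vM,\dots,vM^{n-1}$ span $\mathbb R^n$, then every monic real polynomial of degree $n$ is the characteristic polynomial of $M+f^\top v$ for some $f$.

Since $e_lW^{-1}=\lambda_l^{-1}(e_l+e_{l-1})$, the vectors $e_{i-1}M_i^{-m}$ with $0\le m\le i-2$ span $V_{i-1}$. Multiplying by $M_i^{i-1}$ verifies the hypothesis for $v=e_{i-1}M_i$. For any $\eta_i\in(0,1]$, we can therefore choose $f_i$ so that $J_i$ has characteristic polynomial $s^{i-2}(s-1+\eta_i)$. This gives the first claim.

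To count fixed points, put $R_i=(M_i^{-1}-I)^{-1}$ and $u_i=e_{i-1}R_i$. As $\|M_i^{-1}\|\le2\theta$, we have $|u_i+e_{i-1}|<1/100$, and hence $q(u_i,0)<0$. The equation $z_i^+=z_i$ is equivalent to the existence of a scalar $\alpha$ with

$$z_i=z_{i-1}R_i+\alpha u_i,\qquad\langle f_i,z_i\rangle+q(z_i,z_{i-1})-\alpha=0.\tag{6}$$

This is a quadratic equation in $\alpha$. When $z_{i-1}=0$, it reads

$$q(u_i,0)\,\alpha^2=(1-\langle f_i,u_i\rangle)\,\alpha.$$

The determinant formula for a rank-one update gives

$$\eta_i=\det(I-J_i)=\det(I-M_i)\,(1-\langle f_i,u_i\rangle).$$

So the roots are $0$ and $c_i\eta_i$, where $c_i\neq0$ does not depend on $\eta_i$.

Now choose parameters in the order $i=d,\dots,2$, starting from $\delta_d=1$. Take $\eta_i$ so small that both solutions at $z_{i-1}=0$ satisfy $|z_i|<\delta_i$. Then take $\delta_{i-1}>0$ so small that, whenever $|z_{i-1}|<\delta_{i-1}$, equation (6) still has two simple roots with $|z_i|<\delta_i$. Starting from $z_1=0$, we obtain $2^{k-1}$ fixed points.

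At any of them, a kernel vector of the $i$-th diagonal block of $I-D\Phi$ must be a multiple of $u_i$. It can be nonzero only if the derivative of the quadratic vanishes at the root. The roots are simple, so $I-D\Phi$ is invertible. ∎

### A.3 Proof of Theorem 1

A fixed point at which $I-D\Phi$ is invertible persists, and is locally unique, under small $C^1$ perturbations. For large $K$, Lemmas 2 and 3 therefore give $2^{k-1}$ equilibria, and the one near the origin is stable.

The same argument applies inside the invariant set where all tokens lie in $V_k$. By local uniqueness, the equilibria lie in that set. Their first $k$ rows tend to $e_1,\dots,e_k$ as $K\to\infty$, so their rank is exactly $k$. The symmetry $X\mapsto-X$ doubles both counts. There are finitely many masks and paths on $[N]$, so one $K$ works for all of them. ∎

## B Proof of Theorem 2

### B.1 The upper bound

Let $X_*$ be the initial state of an attracting cycle of period $p$. Call $T\subseteq[N]$ *closed* if it contains every node that reaches one of its nodes, and put $V_T=\mathrm{span}\{x_{*i}:i\in T\}$. For closed $T$, equation (2) gives $V_T\subseteq V_TG_{np}$ for all $n$. By counting dimensions, $G_{np}$ restricts to an automorphism of $V_T$.

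**Step 1: the spaces $V_T$ are nested.** Suppose that neither of $V_T,V_{T'}$ contains the other. Put $U=V_T\cap V_{T'}$ and work in $V_{[N]}/U$.

Among the strongly connected components in $T$ that have a token outside $U$, choose one, $C$, that no other reaches. All nodes outside $C$ that reach $C$ then have their tokens in $U$. So the classes $\bar x_{*i}$, $i\in C$, span a nonzero space $H$, on which $G_{np}$ induces an automorphism $g_n$. Define $H'$ and $g_n'$ in the same way from $T'$. Then $H\cap H'=\{0\}$.

Let $M:H\to H'$ be a small linear map. For each $i\in C$, add to $x_{*i}$ a small representative of $\bar x_{*i}M$, and normalize. Leave the other tokens unchanged. By (2), at time $np$ the classes of the tokens in $C$ lie in the graph of $M_n=g_n^{-1}Mg_n'$. They can thus be written as $v_{i,n}+v_{i,n}M_n$ with $v_{i,n}\in H$.

Attraction gives $v_{i,n}\to\bar x_{*i}$ and $v_{i,n}M_n\to0$. Since the $\bar x_{*i}$ span $H$, it follows that $M_n\to0$. Hence the operator $M\mapsto g_n^{-1}Mg_n'$ tends to zero, and so does its determinant

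$$(\det g_n')^{\dim H}\big/(\det g_n)^{\dim H'}.$$

Exchanging $T$ and $T'$ shows that the reciprocal also tends to zero, which is a contradiction.

**Step 2: counting dimensions.** For a component $C$, let $\bar C$ be the set of nodes that reach it. By Step 1, any sum of spaces $V_{\bar C}$ equals one of its summands. So $V_{[N]}=V_{\bar C}$ for some $C$. Also, for every $C$, either $\bar C=C$, or $\dim V_{\bar C}\le|C|+\dim V_{\bar C'}$ for another component $C'$ that reaches $C$.

Iterating bounds the rank by the total size of a chain of components. One walk can visit all nodes of such a chain. The rank is therefore at most $h(\mathcal G)$, and it is trivially at most $d$. ∎

### B.2 The construction

Take a shortest walk that visits exactly $k$ distinct nodes, and label them $1,\dots,k$ in order of first visit. The walk uses no self-loop. It never returns to node $1$, since otherwise its first step could be deleted.

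Let $X_*$ have rows $e_1,\dots,e_k,-e_1,\dots,-e_1$. Near $X_*$, write $x_i=\mathrm{LN}(e_i+Z_i)$ with $Z_{ii}=0$ for $i\le k$, and $x_j=-\mathrm{LN}(e_1+Y_j)$ with $Y_{j1}=0$ for $j>k$. Measure $(Z,Y)$ by its largest row norm. Let $E_{ij}$ denote a matrix unit of the appropriate size.

**Step 1: two kinds of layers.** A *scaling layer* has $B=KI$ and $W=\mathrm{diag}(\mu_1,\dots,\mu_d)$ with all $\mu_l>0$. An *edge layer*, for an edge $(j,i)$ of the walk, has

$$B=K(I+E_{ij})+(\log\alpha)(E_{ij}-E_{ji})-\sum_{l\ne i}f_lE_{li},\qquad W=I-\alpha E_{ij}.$$

The $f_l$ will be bounded, and $\alpha^{\pm1},\mu_l^{\pm1}$ will be $O(K^2)$.

For now, truncate the attention. Each of the first $k$ tokens sees only itself, except that $i$ also sees $j$ in an edge layer. The remaining tokens see only their neighbors among themselves. Because $i\neq1$, both truncated layers fix $X_*$. At $X_*$, every retained score is $K+O(\log K)$ and every discarded score is at most $O(\log K)$.

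The linearization of a scaling layer multiplies $Z_{il}$ by $\mu_l/\mu_i$. In an edge layer, the score difference $x_iB(x_j-x_i)^\top$ equals $\log\alpha$ at $X_*$. Its differential is

$$Z_iB(e_j-e_i)^\top+e_iB(Z_j-Z_i)^\top=\sum_{l\neq i}f_lZ_{il}+KZ_{ji}.$$

Writing $\mathrm{off}$ for deletion of the diagonal, the linearization is

$$Z\mapsto\mathrm{off}\big[(I+\alpha E_{ij})Z(I-\alpha E_{ij})\big]+\alpha\Big(\sum_{l\ne i}f_lZ_{il}+KZ_{ji}\Big)E_{ij}.$$

Fix $a>0$ and $g\in\mathbb R^d$. Apply, in order:

1. the scaling layer with $\mu_j=K^2$ and all other $\mu_l=1$;
2. the edge layer with $\alpha=aK^2$ and $f_l=g_l/\mu_l$;
3. the inverse scaling layer.

The combined linearization is $Z\mapsto T_{ij}(a,g)Z+aK^{-1}Z_{ji}E_{ij}$, where

$$T_{ij}(a,g)Z=\mathrm{off}\big[(I+aE_{ij})Z(I-aE_{ij})\big]+a\langle g,Z_i\rangle E_{ij}.$$

It converges to $T_{ij}(a,g)$ as $K\to\infty$.

**Step 2: a contracting product.** Let $\mathcal S$ be the closure of the set of finite products of the scaling maps and the maps $T_{ij}(a,g)$. It is closed under composition. We claim that $0\in\mathcal S$.

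Call an off-diagonal entry $(i,l)$ *writable* if $\mathcal S$ contains every map that replaces $Z_{il}$ by a linear function of $Z_i$ and fixes all other entries. If $(j,i)$ is an edge of the walk, letting $a\to0$ in $T_{ij}(a,g/a)$ shows that $(i,j)$ is writable.

Next suppose that $(i,j)$ is writable and that $(l,j)$ is an edge of the walk with $l\neq i$. Let $\Sigma(s)\in\mathcal S$ multiply $Z_{ij}$ by $s$. We have $T_{jl}(a,0)=\mathrm{Id}+O(a)$ and $T_{jl}(a,0)E_{ij}=E_{ij}-aE_{il}$. Hence, as $a\to0$, the product $\Sigma(a)\,T_{jl}(a,0)\,\Sigma(1/a)$ converges to the operation $Z_{il}\leftarrow Z_{il}-Z_{ij}$.

Precede and follow this operation by $Z_{ij}\leftarrow Z_{ij}+Z_{il}$. The result is the rotation $(Z_{ij},Z_{il})\mapsto(Z_{il},-Z_{ij})$, whose inverse is its cube. Conjugating by this rotation shows that $(i,l)$ is writable.

If $l<i$, the edges of the walk contain a simple path from $l$ to $i$. By induction along this path, $(i,l)$ is writable. So $\mathcal S$ contains the map that erases all entries below the diagonal. Follow it by the scaling $\mu_l=s^l$ and let $s\to0$. This proves the claim.

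Consequently, there is a sequence of layers, of length $p$ independent of $K$, whose truncated linearization on $Z$ has norm at most $1/4$ for all large $K$. Row $Z_1$ evolves autonomously, say by $Z_1\mapsto Z_1J$, so $\|J\|\le1/4$.

The off-walk tokens coincide at $X_*$, so variations in their attention weights have no first-order effect. Their linearization is $Y\mapsto QYJ$ with $Q$ stochastic. This also has norm at most $1/4$.

**Step 3: removing the truncation.** For some constant $C$, on the ball of radius $K^{-C}$, each truncated layer has first and second derivatives bounded by a fixed power of $K$. By the score gap, the true layer differs from it there by $O(e^{-K/2})$ in $C^1$.

Since $p$ is fixed, there is a constant $C'$ with the following property for large $K$. The true $p$-layer map has derivative of norm at most $1/2$ on the ball of radius $K^{-C'}$, and it moves the center by $O(e^{-K/3})$. It is therefore a contraction of this ball into itself. Repeating the $p$ layers, its fixed point gives a stable cycle.

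All the value matrices preserve $\mathrm{span}(e_1,\dots,e_k)$. Iterating from $X_*$ shows that the tokens of the fixed point lie in this span. Its first $k$ rows are close to $e_1,\dots,e_k$, so its rank is $k$.

Finally, suppose $k=N$. For each layer, let $A$ and $\bar A$ be the true and truncated attention matrices at $X_*=[I_N\ 0]$. Replace $W$ by $\mathrm{diag}(A^{-1}\bar A,I_{d-N})W$. Every layer now fixes $X_*$ exactly. Since $\|\bar A^{-1}\|=O(K^2)$, the change is exponentially small, and the contraction estimate still holds. ∎

## C Proof of Theorem 3

### C.1 Local masks

Use the weights of Appendix A, with $k=d$ and $\Delta\le2w+1$. Choose a norm in which the Jacobian of (3)–(4) at the origin is a strict contraction. Then (3)–(4) maps some small closed ball $\mathcal U$ into a strictly smaller ball.

Take $n=\lfloor N/(d+2w)\rfloor$ disjoint blocks of $d+2w$ consecutive tokens. Call a block *good* if its middle $d$ tokens have path coordinates in $\mathcal U$ and its other $2w$ tokens lie in $\mathcal P$. All neighbors of the middle tokens are inside the block.

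Fix $K$ large in terms of $d$ and $w$. By Lemmas 1 and 2, a good block stays good forever, regardless of the other tokens. We may also assume that the $d\times d$ matrix formed by its middle tokens has $\sigma_d\ge1/2$.

At time zero, the blocks are independently good with a probability $p=p(d,w)>0$. By the Chernoff bound, at least $pn/2$ blocks are good with probability at least $1-e^{-pn/8}$. On this event, $X^{(t)\top}X^{(t)}\succeq(pn/8)I$ for every $t$. Since $n\ge N/(2(d+2w))$, we can take $c=p/(16(d+2w))$. ∎

### C.2 Causal masks

Set

$$B^{(0)}=LI,\qquad W^{(0)}=\mathrm{diag}(L,1,\dots,1),$$

$$B^{(t)}=\mathrm{diag}(b,b',\dots,b'),\qquad W^{(t)}=\mathrm{diag}(\lambda,1,\dots,1)\qquad(t\ge1).$$

With probability $1-2^{1-N}$, the first coordinates of the input tokens do not all have the same sign. Let $i$ be the position of the first sign change. By symmetry, assume that $x_{j1}>0$ for $j<i$ and that $x_{i1}<0$. Tokens $1,\dots,i$ are unaffected by the later ones.

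**Step 1: a trap for $t\ge1$.** Put $\tau_j=(x_{j2},\dots,x_{jd})/x_{j1}$ and $m=\max_{j<i}|\tau_j|$. For $j<i$, the sign of $x_{j1}$ is preserved, and $\lambda\tau_j^+$ is a convex combination of $\tau_1,\dots,\tau_j$. Hence $m^+\le m/\lambda$.

Let $g_j=(A_{ij}/A_{ii})|x_{j1}/x_{i1}|$ and $g=\sum_{j<i}g_j$. If $g<1$, token $i$ also keeps its sign, and

$$\tau_i^+=\frac{\tau_i-\sum_{j<i}g_j\tau_j}{\lambda(1-g)}.\tag{7}$$

Write $n=|\mathcal N_i|-1\in[1,N-1]$ and $u=(1+|\tau_i|^2)^{-1/2}$. When $m=0$,

$$g=\frac nu\exp\big(-bu-bu^2-b'(1-u^2)\big).$$

Choose $b$ with $\sqrt2Ne^{-b}\le1/4$. Then choose $1<\lambda<(1-e^{-2b})^{-1}$, and finally choose $b'$ large. At $m=0$ and for every $n$, these choices give:

- $g\le1/4$ for $|\tau_i|\le1$;
- $\lambda(1-g)<1$ at $\tau_i=0$;
- $\lambda(1-g)>1$ for $1/2\le|\tau_i|\le1$.

In particular, at $m=0$ the map (7) sends the closed unit ball into its interior. By compactness, there are $\eta>0$ and $\nu>1$ such that, whenever $m\le\eta$,

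$$|\tau_i|\le1\ \Longrightarrow\ g\le\tfrac12\text{ and }|\tau_i^+|\le1,\qquad\quad|\tau_i|\le2\eta\ \Longrightarrow\ \lambda(1-g)\le1/\nu.$$

So the region $\{m\le\eta,\ |\tau_i|\le1\}$ is invariant. In it, (7) shows that the gap $\Gamma=|\tau_i|-m$ satisfies

$$\Gamma^+\ge\frac{|\tau_i|-gm}{\lambda(1-g)}-\frac m\lambda=\frac\Gamma{\lambda(1-g)}.$$

If $0<\Gamma\le\eta$, then $\Gamma^+\ge\nu\Gamma$. If $\Gamma>\eta$, then $\Gamma^+\ge\eta/\lambda$. Thus, once $\Gamma$ is positive, $\liminf\Gamma\ge\eta/\lambda$. Token $i$ then stays away from $\pm e_1$ while $x_1\to e_1$, so rank two is sustained.

**Step 2: entering the trap.** Fix an input with distinct tokens and nonzero first coordinates, and let $L\to\infty$. Then $A^{(0)}\to I$, the signs are preserved by the first layer, and $L\tau_j^{(1)}\to\tau_j^{(0)}$. In particular, the trajectory enters the invariant region.

By induction on $t\ge1$, the limits $\xi_j^{(t)}=\lim_{L\to\infty}L\lambda^{t-1}\tau_j^{(t)}$ exist for $j\le i$. For $j<i$ they evolve by averaging, so they are bounded and depend only on the first $i-1$ inputs. By (7),

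$$\xi_i^{(t+1)}=\frac{\xi_i^{(t)}-e^{-2b}\sum_{j\in\mathcal N_i\setminus\{i\}}\xi_j^{(t)}}{1-ne^{-2b}}.$$

Any two solutions of this recursion diverge from each other. So, given the earlier inputs, at most one value of $\xi_i^{(1)}=\tau_i^{(0)}$ yields a bounded solution. Almost surely, then, $|\xi_i^{(t)}|>\max_{j<i}|\xi_j^{(t)}|$ for some $t$. At that time, $\Gamma>0$ for all large $L$.

Almost every input with a sign change therefore sustains rank two for all large $L$. By Fatou's lemma, the probability exceeds $1-2^{1-N}-\delta$ when $L$ is large enough. ∎

## D Proof of Theorem 4

### D.1 Auxiliary results

Call a nonnegative sequence $a_t$ *negligible* if $\{t:a_t>\eta\}$ has density zero for every $\eta>0$. Sums of negligible sequences are negligible. If $\kappa_t\ge1$ and $\log\kappa_t$ has bounded Cesàro averages, Markov's inequality shows that multiplication by $\kappa_t$ preserves negligibility.

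**Lemma 4.** *Let $0\le a_t\le2$ and $0\le b_t\le1$. If $a_{t+m}\le(1-b_t)a_t+n_t$ for a fixed $m$ and a negligible $n_t$, then $b_ta_t$ is negligible.*

*Proof.* We have $b_ta_t\le a_t-a_{t+m}+\min\{n_t,2\}$. The Cesàro averages of the right side tend to zero. ∎

Write row $i$ of $P_t$ as $\rho_i^{(t)}s_i^{(t)}$, where $\rho_i^{(t)}>0$ and $s_i^{(t)}$ is a probability vector. In the case of bounded condition numbers, rescale so that $\|W^{(t)}\|=1$ and $\sigma_d(W^{(t)})\ge1/\chi$ for a constant $\chi$.

**Lemma 5.** *Under the assumptions of Theorem 4, if $0\notin\mathrm{Conv}(X^{(0)})$, then $\sigma_2(P_t)/\max_i\rho_i^{(t)}$ is negligible.*

*Proof.* **Step 1: comparable weights.** By A2, there is $\epsilon>0$ such that $A_{ij}^{(t)}\ge\epsilon$ on every edge. Write $P_{t+m}=Q_tP_t$, where $Q_t$ is the product of the next $m$ factors $DA$. We choose $m$ and $\kappa_t\ge1$ so that:

- $(Q_t)_{ij}>0$ exactly when $j$ reaches $i$;
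- any two positive entries in a row of $Q_t$ have ratio at most $\kappa_t$;
- $\log\kappa_t$ has bounded Cesàro averages.

For a transitive mask, take $m=1$ and $\kappa_t=1/\epsilon$. In the other case, all $D_{ii}^{(t)}\ge1$, and the first two properties hold with

$$m=N,\qquad\kappa_t=\epsilon^{-N}\prod_{s=t}^{t+N-1}\prod_iD_{ii}^{(s)}.$$

For the third, let $\gamma=\mathrm{dist}(0,\mathrm{Conv}(X^{(0)}))>0$. By (2) and the self-loops,

$$1\ge|x_i^{(t)}|\ge\rho_i^{(t)}\gamma\chi^{-t}\ge\gamma(\epsilon/\chi)^t\prod_{s<t}D_{ii}^{(s)}.$$

Taking logarithms gives the required bound.

**Step 2: induction over components.** Since $h(\mathcal G)=N$, the strongly connected components form a chain $C_1,\dots,C_r$. The nodes that reach $C_a$ are $T_a=C_1\cup\dots\cup C_a$. Suppress the index $t$, and put $\pi_j^a=\rho_j/\sum_{l\in T_a}\rho_l$. By Step 1, for $i\in C_a$,

$$s_i^{(t+m)}=\sum_{j\in T_a}\hat Q_{ij}s_j,\qquad\sum_j\hat Q_{ij}=1,\qquad\pi_j^a/\kappa\le\hat Q_{ij}\le\kappa\pi_j^a.\tag{8}$$

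We prove by induction on $a$ that

$$\Delta_a=\sum_{j\in T_a}\pi_j^a\max_{i\in C_a}\|s_i-s_j\|_1$$

is negligible. Let $\Gamma_a$ be the part of this sum with $j\in T_{a-1}$, so that $\Gamma_1=0$.

For $a\ge2$, fix $o\in C_{a-1}$. Put $u=\max_{i\in C_a}\|s_i-s_o\|_1$ and $\beta=\sum_{j\in T_{a-1}}\pi_j^a$. Since $\pi_j^a\le\pi_j^{a-1}$ on $T_{a-1}$, equation (8) gives, for $i\in C_a$,

$$\|s_i^{(t+m)}-s_o\|_1\le(1-\beta/\kappa)u+\kappa\Delta_{a-1},\qquad\|s_o^{(t+m)}-s_o\|_1\le\kappa\Delta_{a-1}.$$

Thus $u^{(t+m)}\le(1-\beta/\kappa)u+2\kappa\Delta_{a-1}$. By Lemma 4, $\beta u/\kappa$ is negligible. So are $\beta u$ and $\Gamma_a\le\beta u+\Delta_{a-1}$.

Now, for any $a\ge1$, let $v$ be the $\ell^1$ diameter of $\{s_i:i\in C_a\}$. In (8), replace every $s_j$ with $j\in T_{a-1}$ by one fixed point of this set. Each average changes by at most $\kappa\Gamma_a$. The weight vectors of all these averages dominate $\pi^a/\kappa$, so

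$$v^{(t+m)}\le(1-1/\kappa)v+2\kappa\Gamma_a.$$

By Lemma 4, $v/\kappa$ is negligible. So are $v$ and $\Delta_a\le\Gamma_a+v$, which completes the induction.

**Step 3: a rank-one approximation.** Fix $i\in C_r$, and compare $P_t$ with the rank-one matrix whose $j$-th row is $\rho_js_i$. This gives

$$\sigma_2(P_t)\le\sum_j\rho_j\|s_j-s_i\|_1\le N\Delta_r\max_j\rho_j.\qquad∎$$

### D.2 Proof of Theorem 4

Let the columns of $U_t\in\mathbb R^{d\times(k-1)}$ be the first $k-1$ left singular vectors of $G_t$, and put

$$\gamma_t=\mathrm{dist}\big(0,\mathrm{Conv}(X^{(0)}U_t)\big).$$

Since $U_t$ is deterministic, rotation invariance shows that the law of $\gamma_t$ does not depend on $t$.

For every $i$, equation (2) gives

$$1\ge|x_i^{(t)}|=\rho_i^{(t)}\,|s_i^{(t)}X^{(0)}G_t|\ge\rho_i^{(t)}\gamma_t\,\sigma_{k-1}(G_t).$$

The inequality $\sigma_{a+b-1}(MM')\le\sigma_a(M)\sigma_b(M')$ [8, Theorem 3.3.16] gives $\sigma_k(X^{(t)})\le\sqrt N\,\sigma_2(P_t)\,\sigma_{k-1}(G_t)$. Combining the two bounds,

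$$\gamma_t\,\sigma_k(X^{(t)})\le\sqrt N\,\frac{\sigma_2(P_t)}{\max_i\rho_i^{(t)}}.\tag{9}$$

Let $\Omega$ be the event that rank $k$ is sustained. On $\Omega$, the sequence $\gamma_t$ is negligible. Indeed, it vanishes identically if $0\in\mathrm{Conv}(X^{(0)})$, and otherwise (9) and Lemma 5 apply. For every $\eta>0$, Fatou's lemma now gives

$$\mathbb P(\Omega)\le\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\gamma_t\le\eta)=\mathbb P(\gamma_0\le\eta).$$

Letting $\eta\to0$ yields $\mathbb P(\Omega)\le\mathbb P(\gamma_0=0)$.

Wendel's theorem [9] states that the convex hull of $N$ independent points with a common rotation-invariant density in $\mathbb R^m$ misses the origin with probability $2^{1-N}\sum_{j=0}^{m-1}\binom{N-1}{j}$. Applying it with $m=k-1<d$ proves the theorem. ∎
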